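# Cell fractions at two time points identify the rates of cell division, cell death and phenotypic switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Phenotypic switching in cancer is often studied by sorting cells, regrowing each sorted population, and recording the fraction of cells in each state. For a branching process model with $K$ phenotypes, Gunnarsson, Foo and Leder showed that these data determine the switching rates and the differences between net birth rates. They left the other $K+1$ parameters unresolved. We prove that the means and covariances of the cell fractions determine all $K(K+1)$ parameters of every irreducible model, and that two time points are enough. For two phenotypes, any two time points suffice and one does not. For more phenotypes, the times $t$ and $2t$ suffice for all small $t$, and for all $t$ outside a discrete set if every phenotype divides. Exceptional times do occur. We also find exactly which derivatives at time zero reveal the unresolved parameters, and we show that one time point is enough for cell number data. All identifiability statements are global.

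## 1 Introduction

Many tumors contain cells in several interconverting states. To study them in culture, one isolates each state, lets it expand, and measures the composition of the resulting population [2]. Often only proportions are recorded. Their large-population means do not change when a constant is added to every net birth rate. Mean proportions therefore cannot even tell a growing population from a shrinking one.

Gunnarsson, Foo and Leder [1] developed a likelihood framework that also uses the variability between replicates. In their identifiability analysis, they assume that the derivatives of the first two moments are known at time zero. For cell number data, they recover all parameters. For cell fraction data, they recover the $K^2-1$ parameters that enter the mean, and they show that the slope of the covariance adds nothing. They do not decide whether the remaining parameters are identifiable, and they raise the question of what can be learned from more limited data.

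Our goal is to answer the first question completely, and the second for data from few time points. The main result, Theorem 3, recovers all parameters from cell fractions at two positive times. It needs no derivatives and no measurement of population size after seeding.

Section 2 reviews related work, and Section 3 describes the model and the data. The results are stated in Section 4 and discussed in Section 5. The proofs are in the appendices.

## 2 Review of prior identifiability results

The closest results are Propositions 1 and 2 of [1], summarized above. The statistical model there rests on a central limit theorem for relative frequencies due to Yakovlev and Yanev [3]. Browning et al. [4] discuss more generally how higher moments can improve identifiability.

Wang, Chen, Hu and Zhou [5] observed that the variance of a cell fraction carries information about population size. They derive approximate formulas for the size in terms of the moments of the fractions and the model rates. The rates are inputs to their formulas, whereas here they are the unknowns.

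There are also general results on finite sampling. For analytic systems with $r$ parameters, Sontag [6] showed that $2r+1$ generic experiments separate all parameter values that can be separated at all. Petrica and Popescu [7] turn rank conditions at time zero into local identifiability from closely spaced samples. The first result uses a number of observations that grows with the model, and the second is local. Neither decides whether the present model is identifiable.

Finally, sampling at multiples of a fixed time can cause aliasing, since different generators may have the same exponential. For Markov chains, Speakman [8] gave an example and Cuthbert [9] gave uniqueness criteria; see also [10]. We borrow cyclic examples and the eigenvalue argument for short times from this literature. For longer times, we show that the noise from cell division resolves the ambiguity.

## 3 Models and methods

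### 3.1 Multitype branching process model

We use the model of [1], with $K\ge2$ types. Cells behave independently. The division, death and switching rates of type $j$ are $b_j$, $d_j$ and $\nu_{jk}$ for $k\ne j$. They form the parameter vector $\theta\in[0,\infty)^{K(K+1)}$. Put $\lambda_j=b_j-d_j$, and define $A=(a_{jk})$ by
$$a_{jk}=\nu_{jk}\quad(k\neq j),\qquad a_{jj}=\lambda_j-\sum_{k\ne j}\nu_{jk}.$$
For real $t$, let $M(t)=e^{tA}$. We write $e_k$ for the unit column vectors and $\mathbf 1$ for their sum.

We call $\theta$ *irreducible* if the directed graph with edges $\{j\to k:\nu_{jk}>0\}$ is strongly connected. Equivalently, $M(t)$ has positive entries for one, and then every, $t>0$. In this case, the Perron–Frobenius theorem gives a simple real eigenvalue $\sigma$ of $A$, the long-run growth rate, with positive left and right eigenvectors $\gamma$ and $\beta$. Moreover, $a_{jj}<\sigma$ for all $j$.

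Starting from one type-$j$ cell, the vector of cell numbers at time $t$ has mean $m^{(j)}(t)$, the $j$-th row of $M(t)$. By [1, Proposition 3], its covariance is
$$\begin{aligned}\Sigma^{(j)}(t)={}&2\int_0^tM(t-\tau)^T\operatorname{diag}\big(b_rM_{jr}(\tau)\big)_{r=1}^K\,M(t-\tau)\,d\tau\\&+\operatorname{diag}\big(m^{(j)}(t)\big)-m^{(j)}(t)^Tm^{(j)}(t).\end{aligned}\tag{1}$$
Define $D_j(t)=m^{(j)}(t)\mathbf 1$, $p^{(j)}(t)=m^{(j)}(t)/D_j(t)$, and
$$S^{(j)}(t)=D_j(t)^{-2}\big(I-\mathbf 1p^{(j)}(t)\big)^T\,\Sigma^{(j)}(t)\,\big(I-\mathbf 1p^{(j)}(t)\big).\tag{2}$$
Let $\Delta^{(j)}(t;N)$ be the vector of cell fractions in a culture started from $N$ type-$j$ cells, set to $0$ on extinction. By [3] and [1, Proposition 4], as $N\to\infty$,
$$\sqrt N\big(\Delta^{(j)}(t;N)-p^{(j)}(t)\big)\xrightarrow{d}\mathcal N\big(0,S^{(j)}(t)\big).\tag{3}$$

### 3.2 Experimental assumptions

As in the identifiability analysis of [1], experiments start from each isolated type, the starting numbers are known, and there is no measurement error. The Gaussian models of [1] are then specified by the following quantities:

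- the *cell number data at time $t$*, namely $m^{(j)}(t)$ and $\Sigma^{(j)}(t)$ for $j=1,\dots,K$;
- the *cell fraction data at time $t$*, namely $p^{(j)}(t)$ and $S^{(j)}(t)$ for $j=1,\dots,K$.

We say that data *determine* $\theta$ if no other $\tilde\theta\in[0,\infty)^{K(K+1)}$ produces them. The competitor $\tilde\theta$ need not be close to $\theta$ or satisfy the hypotheses placed on $\theta$. Objects associated with $\tilde\theta$ carry a tilde.

## 4 Results

### 4.1 Structural identifiability analysis

We call a subset of $(0,\infty)$ *discrete* if it has finitely many points in each interval $(0,T]$. Let $\mathcal T_0$ be the set of $t>0$ for which
$$t(\mu-\mu')\quad\text{or}\quad t(\mu-\mu'-\mu'')\quad\text{belongs to}\quad 2\pi\mathrm i\,\mathbb Z\setminus\{0\}$$
for some eigenvalues $\mu,\mu',\mu''$ of $A$, not necessarily distinct. This set is discrete. It is empty when $A$ has real spectrum, in particular when $K=2$.

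We will use the following condition on $\theta$ and $t$:
$$K=2,\qquad\text{or}\qquad \min_j b_j>0,\qquad\text{or}\qquad t(K\sigma-\operatorname{tr}A)<\pi.\tag{H}$$

#### 4.1.1 Cell number data

For cell numbers, the derivatives used in [1, Proposition 1] can be replaced by one time point.

**Proposition 1.** *Let $\theta$ be irreducible, let $t>0$ with $t\notin\mathcal T_0$, and assume* (H). *Then the cell number data at time $t$ determine $\theta$.*

*Proof.* Appendix B. ∎

#### 4.1.2 Cell fraction data

We first complete the analysis at time zero. By [1, Proposition 2], the first two derivatives of the functions $p^{(j)}$ at zero determine the switching rates and the differences $\lambda_k-\lambda_1$ of an irreducible model. It remains to distinguish parameter vectors that share these values.

**Proposition 2.** *Let $\theta$ be irreducible, and let $\tilde\theta$ have the same switching rates and net birth rate differences.*

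1. *The derivatives of $\tilde S^{(j)}$ and $S^{(j)}$ at zero agree up to order two for all $j$ if and only if $\tilde d=d$.*
2. *They agree up to order three for all $j$ if and only if $\tilde\theta=\theta$.*

*Proof.* Appendix C. ∎

Thus the curvatures of the covariances give the death rates, but they cannot detect a common increase in all birth rates. Third derivatives are necessary and sufficient for every irreducible model.

Although three derivatives are needed at time zero, two positive times are enough.

**Theorem 3.** *Let $\theta$ be irreducible.*

1. *If $K=2$, the cell fraction data at any two times $0<t_1<t_2$ determine $\theta$.*
2. *If $K\ge3$, there is a discrete set $\mathcal T=\mathcal T(\theta)$ such that, for every positive $t\notin\mathcal T$, the cell fraction data at $t$ and $2t$ determine $M(t)$, and hence $\sigma$. If* (H) *also holds, they determine $\theta$.*

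*In particular, every irreducible $\theta$ is determined by the data at $t$ and $2t$ for all sufficiently small $t$. For each fixed $t>0$, Lebesgue-almost every $\theta$ is determined by these data.*

*Proof.* Appendix D. ∎

The two parts have different proofs. For $K=2$, we use a monotonicity property of the variance. For $K\ge3$, we find linear identities between the covariances at the two times, in which the unknown growth factor appears as a multiplier. The main step is to show that these identities are nontrivial for every irreducible model.

The next result shows that the restrictions in Theorem 3 cannot simply be removed.

**Proposition 4.**

1. *Let $K=2$ and let all six rates be positive. For every $t>0$, a continuum of parameter vectors, with distinct values of $\lambda_1$, gives the same cell fraction data at time $t$ as $\theta$.*
2. *For $K=3$, there are two distinct irreducible models with positive birth rates, and a time $t$, such that both kinds of data agree at all multiples of $t$.*
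3. *For $K=3$, there is an irreducible model with $b=0$ which, for every sufficiently large $t$, is not determined by either kind of data at the multiples of $t$.*

*Proof.* Appendix E. ∎

#### 4.1.3 Comparison

The table shows what cell fraction data determine. The first five rows are cumulative.

| Information | Parameters obtained | Source |
|---|---|---|
| Slopes of $p^{(j)}$ at $0$ | switching rates | [1] |
| Curvatures of $p^{(j)}$ at $0$ | differences $\lambda_k-\lambda_1$ | [1] |
| Slopes of $S^{(j)}$ at $0$ | nothing further | [1] |
| Curvatures of $S^{(j)}$ at $0$ | death rates | Proposition 2 |
| Third derivatives of $S^{(j)}$ at $0$ | all parameters | Proposition 2 |
| Values of $p^{(j)},S^{(j)}$ at two suitable times | all parameters | Theorem 3 |

### 4.2 Consistent estimation

Theorem 3 yields a consistent estimator when the observations come from the branching process itself. For each type $j$ and each of two times $t_1,t_2$, run $R$ independent cultures started from $N_j$ cells. Let $\hat p_{jn}$ be the sample mean of the fractions at time $t_n$, and let $\hat S_{jn}$ be $N_j$ times their sample covariance.

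**Corollary 5.** *Suppose that the cell fraction data at $t_1,t_2$ determine $\theta$, as in Theorem 3. Let $\hat\theta$ minimize*
$$\sum_{j=1}^K\sum_{n=1}^2\Big(\|\hat p_{jn}-\tilde p^{(j)}(t_n)\|^2+\|\hat S_{jn}-\tilde S^{(j)}(t_n)\|^2\Big)$$
*over $\tilde\theta$ in a fixed compact parameter set containing $\theta$. Then $\hat\theta\to\theta$ in probability as $R$ and $\min_jN_j$ tend to infinity, at any relative speed.*

*Proof.* Appendix F. ∎

## 5 Discussion

Recording proportions instead of counts loses no parameter of an irreducible model. The variability between replicates supplies the absolute growth rate and separates division from death.

These results have several limitations. First, they concern structural identifiability and consistency. The parameters missing from the mean are recovered from covariances, which are poorly estimated from a few cultures. There is therefore no conflict with the large errors found in [1] using three replicates. In practice, measurement error would also have to be separated from the biological variance.

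Second, for $K\ge3$ the set $\mathcal T$ consists of $\mathcal T_0$ and the common zeros of explicit analytic functions. Proposition 4 shows that some times must be excluded, but we do not claim that identifiability fails at every point of $\mathcal T$.

Third, we have shown that two time points are necessary only for $K=2$. For larger $K$, a dimension count does not rule out one time point, and we leave this case open.

## Appendix A. A representation of the covariances

Let $\mathcal Q$ be the space of maps $F:\mathbb R^K\to\mathbb R^K$ whose coordinates are quadratic forms. Write $F(x,x')$ for the associated symmetric bilinear map. For $w\in\mathbb R^K$, set $q_w(x)_i=w_ix_i^2$, and let $q=q_{\mathbf 1}$. Define operators on $\mathcal Q$ by
$$(T_tF)(x)=M(t)F(M(-t)x),\qquad (LF)(x)=AF(x)-2F(x,Ax),\qquad J_t=\int_0^tT_\tau\,d\tau.$$
Then $T_t=e^{tL}$ and $LJ_t=J_tL=T_t-I$. Up to sign, $L$ is the homological operator of normal form theory [11]. Triangularizing $A$ over $\mathbb C$ shows that the eigenvalues of $L$ have the form $\mu-\mu'-\mu''$.

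We need two subspaces:
$$\mathcal V=\{F: F_j(x)=0\text{ whenever }x_j=0,\text{ for all }j\},\qquad \mathcal R=\{x\mapsto \ell(x)x:\ \ell\text{ linear}\}\subset\mathcal V.$$
Each $q_w$ belongs to $\mathcal V$. The subspace $\mathcal R$ is invariant under $L$ for every $A$, since $L$ sends $\ell(x)x$ to $-\ell(Ax)x$. Also,
$$(Lq_w)_j(x)=\sum_{k\ne j}a_{jk}w_kx_k^2\qquad\text{when }x_j=0.\tag{4}$$

Collect the covariances into $C_t\in\mathcal Q$ by setting
$$C_t(x)_j=(M(-t)x)^T\,\Sigma^{(j)}(t)\,M(-t)x.$$
Formula (1) becomes
$$C_t=T_tq-q+2J_tq_b=J_t\Gamma,\qquad \Gamma:=Lq+2q_b.\tag{5}$$
Expanding $\Gamma$, and using $J_{2t}=J_t+T_tJ_t$, we obtain
$$\Gamma_i(x)=(b_i+d_i)x_i^2+\sum_{k\ne i}\nu_{ik}(x_k-x_i)^2,\qquad C_{2t}=C_t+T_tC_t.\tag{6}$$

**Lemma 6.** *Suppose $\tilde M(t)=cM(t)$ with $c>0$. Then $\tilde S^{(j)}(t)=S^{(j)}(t)$ for all $j$ if and only if $\tilde C_t-C_t\in\mathcal V$.*

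*If $\tilde A=A+hI$, then as $t\to0$, we have $\tilde S^{(j)}(t)-S^{(j)}(t)=O(t^n)$ for all $j$ if and only if $\tilde C_t-C_t=O(t^n)$ in $\mathcal Q/\mathcal V$.*

*Proof.* Let $B_j(t)=D_j(t)^{-1}M(t)(I-\mathbf 1p^{(j)}(t))$. By (2),
$$f^TS^{(j)}(t)f=C_t(B_j(t)f)_j.$$
The matrix $B_j(t)$ is unchanged when $M(t)$ is multiplied by $c$. Its range is the hyperplane $\{x_j=0\}$, on which $D_j(t)M(-t)$ is a right inverse. Both matrices are bounded near $t=0$. This proves both statements. ∎

Finally, suppose $\tilde A=A+hI$, and put
$$\varepsilon=(\tilde b+\tilde d)-(b+d)=h\mathbf 1+2(\tilde d-d).$$
Then $\tilde T_\tau=e^{-h\tau}T_\tau$ and $\tilde\Gamma=\Gamma+q_\varepsilon$. By (5),
$$\frac{d}{d\tau}(\tilde C_\tau-C_\tau)=e^{-h\tau}\Big[T_\tau q_\varepsilon-(e^{h\tau}-1)T_\tau\Gamma\Big].\tag{7}$$

## Appendix B. Proof of Proposition 1

Equal cell number data give $\tilde M(t)=M(t)$ and $\tilde C_t=C_t$. Proposition 1 therefore follows from the next lemma, which we also use in Appendix D.

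**Lemma 7.** *Let $\theta$ be irreducible, let $t\notin\mathcal T_0$, and assume* (H). *If $\tilde M(t)=M(t)$ and $\tilde C_t-C_t\in\mathcal R$, then $\tilde\theta=\theta$.*

*Proof.* Since $\tilde M(t)=M(t)$ is positive, $\tilde\theta$ is irreducible and has the same $\sigma,\gamma,\beta$ as $\theta$. Taking determinants gives $\operatorname{tr}\tilde A=\operatorname{tr}A$.

Write $\operatorname{ad}(X)=AX-XA$. The matrix $\tilde A$ commutes with $M(t)$, so
$$0=M(t)\tilde AM(-t)-\tilde A=\Big(\int_0^te^{\tau\operatorname{ad}}\,d\tau\Big)\operatorname{ad}(\tilde A).$$
The integral $\int_0^te^{\tau z}d\tau$ vanishes only when $tz\in2\pi\mathrm i\mathbb Z\setminus\{0\}$, and the eigenvalues of $\operatorname{ad}$ are the differences $\mu-\mu'$. As $t\notin\mathcal T_0$, both the operator in parentheses and $J_t$ are invertible. Hence $A$ and $\tilde A$ commute, and so do $L$ and $\tilde L$.

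Since $\tilde T_t=T_t$, formula (5) gives $\tilde J_tq_{\tilde b}-J_tq_b\in\mathcal R$. Apply $\tilde L$ and use $\tilde L\tilde J_t=T_t-I=J_tL$. This yields
$$J_t\big(Lq_{\tilde b}-\tilde Lq_b\big)\in\mathcal R.$$
The invertible operator $J_t$ maps $\mathcal R$ onto itself, so $Lq_{\tilde b}-\tilde Lq_b\in\mathcal R\subset\mathcal V$. By (4),
$$a_{jk}\tilde b_k=\tilde a_{jk}b_k\qquad(j\ne k).\tag{8}$$
Every column of $A$ has a positive off-diagonal entry. It is therefore enough to prove $\tilde A=A$: then (8) gives $\tilde b=b$, and $A$ and $b$ determine $\theta$.

*Suppose that all $b_k>0$.* Let $E=\operatorname{diag}(\tilde b_k/b_k)$. By (8), the matrix $(\tilde A-\sigma I)-(A-\sigma I)E$ is diagonal. The positive vector $\gamma$ annihilates it from the left, so it is zero. Multiplying by $\beta$ on the right gives $(A-\sigma I)E\beta=0$. Since $\sigma$ is simple and $\beta$ is positive, $E=rI$ for some $r$. Comparing traces, and using $\operatorname{tr}A<K\sigma$, gives $r=1$. Thus $\tilde A=A$.

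*Suppose that one of the other alternatives in* (H) *holds.* The matrix $\operatorname{diag}(\beta)^{-1}(\tilde A-\sigma I)\operatorname{diag}(\beta)$ is a Markov generator. By Gershgorin's theorem, every eigenvalue $\tilde\mu$ of $\tilde A$ satisfies
$$|\operatorname{Im}\tilde\mu|\le\max_j(\sigma-\tilde a_{jj})\le K\sigma-\operatorname{tr}A.$$
The same bound holds for $A$. If $K=2$, both spectra are real. In either case, $tA$ and $t\tilde A$ have their spectra in $\{|\operatorname{Im}z|<\pi\}$. A matrix has at most one logarithm with spectrum in this strip [12, Theorem 1.31]. Hence $\tilde A=A$. ∎

## Appendix C. Proof of Proposition 2

The hypothesis says that $\tilde A=A+hI$ for some real $h$. By Lemma 6, the covariances agree up to order $n$ exactly when the bracket in (7) is $O(\tau^n)$ modulo $\mathcal V$.

(1) The constant term of the bracket is $q_\varepsilon\in\mathcal V$. Its linear coefficient is
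$$Lq_\varepsilon-h\Gamma\equiv 2Lq_{\tilde d-d}\pmod{\mathcal V}.$$
By (4), this lies in $\mathcal V$ exactly when $a_{jk}(\tilde d_k-d_k)=0$ for all $j\neq k$. By irreducibility, this is equivalent to $\tilde d=d$.

(2) Suppose that the covariances agree up to order three. By part (1), $\tilde d=d$, so $\varepsilon=h\mathbf 1$ and $\tilde b=b+h\mathbf 1$. The quadratic coefficient of the bracket is
$$\tfrac h2L^2q-hL\Gamma-\tfrac{h^2}2\Gamma\equiv-\tfrac h2F\pmod{\mathcal V},\qquad F:=L^2q+4Lq_b+hLq.$$
We show that $F\notin\mathcal V$, which forces $h=0$.

For $j\ne k$, expanding $(T_\tau q)_j(e_k)=\sum_rM_{jr}(\tau)M_{rk}(-\tau)^2$ to second order gives
$$(L^2q)_j(e_k)=(A^2)_{jk}-4a_{jk}a_{kk}+2a_{jk}^2.$$
Choose $j$ to maximize $a_{jj}$, and choose $k\ne j$ with $a_{jk}>0$. Then $(A^2)_{jk}\ge a_{jk}(a_{jj}+a_{kk})\ge2a_{jk}a_{kk}$. Using (4),
$$F_j(e_k)\ge a_{jk}\big(2a_{jk}-2a_{kk}+4b_k+h\big)=a_{jk}\big(2a_{jk}+2(b_k-a_{kk})+b_k+\tilde b_k\big)>0,$$
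because $a_{kk}\le b_k$. Hence $h=0$ and $\tilde\theta=\theta$. The converse is immediate. ∎

## Appendix D. Proof of Theorem 3

Let $\tilde\theta$ give the same cell fraction data as $\theta$ at the two times. The mean fractions are positive, so $\tilde\theta$ is irreducible.

### D.1 Two types

Put $u=\nu_{12}$, $v=\nu_{21}$, $\kappa=a_{22}-a_{11}$ and $\delta=\sqrt{\kappa^2+4uv}$. For $c,\tau>0$, let $g_c(\tau)=c/(e^{c\tau}-1)$. Computing the $2\times2$ matrix exponential shows that $M(\tau)$ is a positive multiple of
$$\begin{pmatrix}z_1(\tau)&u\\ v&z_2(\tau)\end{pmatrix},\qquad z_1=\frac{\delta-\kappa}2+g_\delta,\quad z_2=\frac{\delta+\kappa}2+g_\delta.$$
The fractions of type-2 cells in the two experiments are
$$y_1=\frac{u}{z_1+u},\qquad y_2=\frac{z_2}{v+z_2}.$$
The function $y_1$ is strictly increasing and $y_2$ is strictly decreasing. Since $z_1(\tau)z_2(\tau')>(\delta^2-\kappa^2)/4=uv$,
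$$y_1(\tau)<y_2(\tau')\qquad\text{for all }\tau,\tau'>0.\tag{9}$$

**Step 1: the means.** The data give $X=z_1/u$ and $Y=z_2/v$ at $t_1$ and $t_2$. We have $vY-uX=\kappa$ at both times, and $Y(t_1)\ne Y(t_2)$. These two equations determine $(u,v,\kappa)$ up to a positive factor $c$. Multiplying the triple by $c$ replaces $X(\tau)$ by $X(c\tau)$. Since $X$ is strictly decreasing, $c=1$.

Thus $\tilde A=A+hI$. Exchanging $\theta$ and $\tilde\theta$ if necessary, we assume $h\ge0$. Relabeling the types if necessary, we assume $\kappa\ge0$.

**Step 2: a scalar equation.** For $w\in\mathbb R^2$ and $0<y<1$, define
$$\ell_w(y)=w_1y+w_2(1-y),\qquad\psi(y)=\frac uy+\frac v{1-y},\qquad\phi(\tau)=e^{h\tau}-1.$$
Fix $j$ and a vector $x\ne0$ with $x_j=0$. Since $p^{(j)}(\tau)M(-\tau)x=0$, we can write $M(-\tau)x=c_j(\tau)(y_j,\,y_j-1)^T$ with $c_j(\tau)\neq0$. Substituting into (6) and (7) gives
$$\frac d{d\tau}(\tilde C_\tau-C_\tau)_j(x)=\omega_j\Big[\ell_\varepsilon(y_j)-\phi\cdot\big(\psi(y_j)+\ell_{b+d}(y_j)\big)\Big],\tag{10}$$
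where $\omega_j=e^{-h\tau}D_jc_j^2\,y_j(1-y_j)>0$.

By Lemma 6, $(\tilde C_\tau-C_\tau)_j(x)$ vanishes at $0$, $t_1$ and $t_2$. By Rolle's theorem, the bracket in (10) vanishes at two times
$$0<\tau_j<t_1<\tau_j'<t_2.$$

If $h=0$, the affine function $\ell_\varepsilon$ vanishes at $y_1(\tau_1)$ and $y_2(\tau_2)$, which are distinct by (9). Then $\varepsilon=0$ and $\tilde\theta=\theta$.

It remains to exclude $h>0$. In that case, define
$$\ell=\ell_\varepsilon-\phi(t_1)\ell_{b+d},\qquad \Psi_j=\phi\cdot\psi(y_j).$$
The function $\ell$ is affine. Since $\phi$ is increasing and $\ell_{b+d}\ge0$, the vanishing of the bracket implies
$$\ell(y_j(\tau_j))\le\Psi_j(\tau_j),\qquad \ell(y_j(\tau_j'))\ge\Psi_j(\tau_j'),\qquad j=1,2.\tag{11}$$

**Step 3: monotonicity.** We claim that

- (a) $\Psi_2(\tau)>h$ for all $\tau>0$;
- (b) for $j=1,2$, if $\Psi_j(\tau)\ge h$, then $\Psi_j'(\tau)>0$.

Note that $\psi(y_j)=u+v+z_j+uv/z_j$ and $\phi=h/g_h$. Since $\kappa\ge0$,
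$$\psi(y_2)>\frac\delta2+g_\delta=\frac\delta2\coth\frac{\delta\tau}2>\frac1\tau>g_h,$$
which proves (a).

For (b), we use $\phi'/\phi=h+g_h$, the identity $z_j'=-g_\delta(\delta+g_\delta)$, and $(uv/z_j)'>0$. Together they give
$$\Psi_j'/\phi>(h+g_h)\psi(y_j)-(\delta+g_\delta)g_\delta.\tag{12}$$
If $h\ge\delta$, the right side is positive, because $\psi(y_j)>g_\delta$ and $c+g_c=c/(1-e^{-c\tau})$ increases with $c$. If $h<\delta$, the assumption $\Psi_j\ge h$ gives $\psi(y_j)\ge g_h$. The right side of (12) is again positive, because
$$(c+g_c)g_c=\frac{c^2}{4\sinh^2(c\tau/2)}$$
decreases with $c$. This proves (b).

**Step 4: the contradiction.** By (a) and (b), $\Psi_2$ is strictly increasing. So (11) gives $\ell(y_2(\tau_2'))>\ell(y_2(\tau_2))$. As $y_2$ is decreasing, $\ell$ has negative slope. By (9), (11) and (a),
$$\Psi_1(\tau_1)\ge\ell(y_1(\tau_1))>\ell(y_1(\tau_1'))>\ell(y_2(\tau_2'))\ge\Psi_2(\tau_2')>h.$$
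By (b), $\Psi_1$ is then strictly increasing on $[\tau_1,\infty)$. But the same chain and (11) give
$$\Psi_1(\tau_1)>\ell(y_1(\tau_1'))\ge\Psi_1(\tau_1').$$
This contradiction proves part (1). ∎

### D.2 Three or more types

**Step 1: the means.** Let $D(t)=\operatorname{diag}(D_j(t))$. The observed matrix of mean fractions is $P(t)=D(t)^{-1}M(t)$, which is positive and invertible. From $M(2t)=M(t)^2$ we obtain
$$P(2t)P(t)^{-1}=D(2t)^{-1}D(t)P(t)D(t).$$
Dividing the $(1,k)$ entry by $P_{1k}(t)$ gives $D_k(t)$, up to a factor independent of $k$. Therefore
$$\tilde M(t)=cM(t)\quad\text{for some }c>0,$$
and $\tilde T_t=c^{-1}T_t$. Applying Lemma 6 at $t$ and $2t$, and using (6), we get
$$\tilde C_t-C_t\in\mathcal V,\qquad \tilde C_t-cC_t\in T_t^{-1}\mathcal V.\tag{13}$$

**Step 2: linear identities.** Write $M=M(t)$. For $k\ne l$ and $F\in\mathcal Q$, define $\Phi^{kl}(F)\in\mathbb R^K$ by
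$$\Phi^{kl}_m(F)=\frac{\big(MF(M_{ml}e_k-M_{mk}e_l)\big)_m}{M_{mk}M_{ml}}.$$
If $F\in T_t^{-1}\mathcal V$, then $(MF(x))_m=0$ whenever $(Mx)_m=0$. Hence $\Phi^{kl}(F)=0$.

If $F\in\mathcal V$, then $F_j(x)=x_j(Ex)_j$ for some matrix $E$. Substitution gives
$$\Phi^{kl}(F)=(E_{kk}-E_{lk})Me_l+(E_{ll}-E_{kl})Me_k.\tag{14}$$
Consequently, for distinct $i,k,l$, the linear functional
$$\Lambda_{ikl}(F)=\big(M^{-1}\Phi^{kl}(F)\big)_i$$
vanishes on both $\mathcal V$ and $T_t^{-1}\mathcal V$. By (13),
$$(c-1)\Lambda_{ikl}(C_t)=0.\tag{15}$$

If $F$ belongs to both subspaces, then (14) vanishes for all $k\ne l$. All rows of $E$ are then equal, so
$$\mathcal V\cap T_t^{-1}\mathcal V\subset\mathcal R.\tag{16}$$

**Step 3: the identities are nontrivial.**

**Lemma 8.** *For every irreducible $\theta$ with $K\ge3$, there are distinct $i,k,l$ such that $\Lambda_{ikl}(C_t)\ne0$ for all sufficiently small $t>0$.*

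*Proof.* Since $q\in\mathcal V$, we may replace $C_t$ by $F=C_t+q$. Put $G_m^{kl}=(MF(e_k,e_l))_m$, allowing $k=l$. By (5),
$$\begin{aligned}G^{kl}_m=\sum_r\Big[&M_{mr}(2t)M_{rk}(-t)M_{rl}(-t)\\&+2b_r\int_0^tM_{mr}(t+\tau)M_{rk}(-\tau)M_{rl}(-\tau)\,d\tau\Big].\end{aligned}\tag{17}$$
Let $W_{mk}=G^{kk}_m/M_{mk}$. Then $\Phi_m^{kl}(F)=M_{ml}W_{mk}+M_{mk}W_{ml}-2G_m^{kl}$. Subtracting $2Me_k+2Me_l$ from this vector does not affect $\Lambda_{ikl}$. Thus
$$\begin{aligned}\Lambda_{ikl}(C_t)&=\sum_mM_{im}(-t)\,\varphi_m,\\ \varphi_m&:=M_{ml}(W_{mk}-2)+M_{mk}(W_{ml}-2)-2G_m^{kl}.\end{aligned}\tag{18}$$

Let $n=\operatorname{dist}(m,k)$ be the directed distance in the switching graph. Then $M_{mk}(s)=(A^n)_{mk}s^n/n!+O(|s|^{n+1})$, with $(A^n)_{mk}>0$. By the triangle inequality for distances, the only term of order $t^n$ in $G_m^{kk}$ is the first product in (17) with $r=k$. Hence
$$W_{mk}=2^{\operatorname{dist}(m,k)}+O(t).\tag{19}$$
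For $k\ne l$, formula (17) also gives $G_m^{kl}=O(t)$ for all $m$, and $G_m^{kl}=O(t^2)$ for $m\notin\{k,l\}$.

*Case 1: some switching rate is zero.* There is then a path $i\to k\to l$ with $\operatorname{dist}(i,l)=2$. By (19),
$$\varphi_i=2a_{ik}t+O(t^2),\qquad\varphi_l=O(1),\qquad\varphi_m=O(t)\quad(m\ne i,l).$$
Moreover, $M_{il}(-t)=O(t^2)$, and $M_{im}(-t)=O(t)$ for $m\ne i$. So (18) gives $\Lambda_{ikl}(C_t)=2a_{ik}t+O(t^2)$, as required.

*Case 2: all switching rates are positive.* For $m\ne k$, put $s_{mk}=(A^2)_{mk}/a_{mk}$. In $G_m^{kk}$, only $r=k$ and $r=m$ contribute below order $t^3$. We find
$$\begin{aligned}M_{mk}&=a_{mk}t\big(1+\tfrac12s_{mk}t+O(t^2)\big),\\ G_m^{kk}&=a_{mk}t\big(2+(2s_{mk}-4a_{kk}+a_{mk}+3b_k)t+O(t^2)\big).\end{aligned}$$
Therefore
$$W_{mk}=2+w_{mk}t+O(t^2),\qquad w_{mk}:=s_{mk}+a_{mk}-4a_{kk}+3b_k.$$
For distinct $m,k,l$, formula (17) similarly gives
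$$G_k^{kl}=-a_{kl}t+O(t^2),\qquad G_m^{kl}=(a_{mk}a_{ml}-2a_{mk}a_{kl}-2a_{ml}a_{lk})t^2+O(t^3).$$
It follows that
$$\begin{aligned}\varphi_k&=(w_{kl}+a_{kl})t+O(t^2),\qquad\varphi_l=(w_{lk}+a_{lk})t+O(t^2),\\ \varphi_m&=\big(a_{ml}w_{mk}+a_{mk}w_{ml}-2a_{mk}a_{ml}+4a_{mk}a_{kl}+4a_{ml}a_{lk}\big)t^2+O(t^3).\end{aligned}$$
By (18), $\Lambda_{ikl}(C_t)=\varphi_i-a_{ik}t\varphi_k-a_{il}t\varphi_l+O(t^3)=\Omega_{ikl}t^2+O(t^3)$, where
$$\Omega_{ikl}=a_{ik}(s_{il}-s_{kl}+2a_{kl})+a_{il}(s_{ik}-s_{lk}+2a_{lk}).$$

Suppose, for a contradiction, that every $\Omega_{ikl}$ is zero. Fix distinct $i,k,l$, and set
$$U_k=s_{lk}-s_{ik},\qquad U_l=s_{il}-s_{kl},\qquad U_i=s_{ki}-s_{li}.$$
The equations $\Omega_{ikl}=\Omega_{kli}=\Omega_{lik}=0$ imply
$$a_{il}U_k>a_{ik}U_l,\qquad a_{ki}U_l>a_{kl}U_i,\qquad a_{lk}U_i>a_{li}U_k.$$
Chaining these inequalities gives $a_{il}a_{lk}a_{ki}U_k>a_{ik}a_{kl}a_{li}U_k$. Equivalently,
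$$\Pi_{ikl}(s_{ik}-s_{lk})>0,\qquad \Pi_{ikl}:=a_{ik}a_{kl}a_{li}-a_{il}a_{lk}a_{ki}.\tag{20}$$
The array $\Pi$ changes sign when two indices are exchanged, and it vanishes when two coincide. For $i\ne k$,
$$\sum_l\Pi_{ikl}=a_{ik}(A^2)_{ki}-a_{ki}(A^2)_{ik}=a_{ik}a_{ki}(s_{ki}-s_{ik}).$$
Summing (20) over all ordered triples of distinct indices therefore yields
$$0<2\sum_{i\ne k}s_{ik}\sum_l\Pi_{ikl}=-\sum_{i\ne k}a_{ik}a_{ki}(s_{ik}-s_{ki})^2\le0.$$
This is impossible, so some $\Omega_{ikl}$ is nonzero. ∎

**Step 4: conclusion.** Let $\mathcal T$ be the union of $\mathcal T_0$ and the set of $t>0$ at which all $\Lambda_{ikl}(C_t)$ vanish. For the triple from Lemma 8, the function
$$t\mapsto\Lambda_{ikl}(C_t)\prod_mM_{mk}(t)M_{ml}(t)$$
extends to an entire function that is not identically zero. Hence $\mathcal T$ is discrete. It depends only on $\theta$, not on the competitor.

For $t\notin\mathcal T$, equation (15) gives $c=1$, so $\tilde M(t)=M(t)$. By (13) and (16), $\tilde C_t-C_t\in\mathcal R$. Under (H), Lemma 7 gives $\tilde\theta=\theta$. This proves part (2). Every sufficiently small $t$ lies outside $\mathcal T$ and satisfies (H).

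Finally, fix $t>0$. In the open positive orthant, all parameter vectors are irreducible and satisfy (H). The set $\{\theta:t\in\mathcal T(\theta)\}$ is relatively closed there, by continuity of the eigenvalues and of $\Lambda_{ikl}(C_t)$. Since $\mathcal T(r\theta)=r^{-1}\mathcal T(\theta)$ for $r>0$, this set meets each ray from the origin in a countable set. Integration in polar coordinates shows that it has measure zero. ∎

## Appendix E. Proof of Proposition 4

(1) Take $\tilde A=A+hI$, which preserves the mean fractions. By Lemma 6, the covariances at time $t$ agree exactly when the integral of (10) over $(0,t)$ vanishes for $j=1,2$. These are two linear equations for $\varepsilon\in\mathbb R^2$, with coefficients continuous in $h$.

The homogeneous equations are $\int_0^t\omega_j\ell_\varepsilon(y_j)\,d\tau=0$. They force $\ell_\varepsilon$ to vanish at a value of $y_1$ and at a value of $y_2$, so $\varepsilon=0$ by (9). The system therefore has a unique solution $\varepsilon(h)$, which is continuous and satisfies $\varepsilon(0)=0$. For small $|h|$, the rates
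$$\tilde b=b+\tfrac12\big(\varepsilon(h)+h\mathbf 1\big),\qquad\tilde d=d+\tfrac12\big(\varepsilon(h)-h\mathbf 1\big)$$
are positive, and $\tilde\lambda_1=\lambda_1+h$.

(2) Let $H$ be the permutation matrix of the cycle $1\to2\to3\to1$. In the first model, cells switch along this cycle at rate $1$. In the second, they switch along the reverse cycle at rate $1$. In both, take $b_j=3/2$ and $d_j=0$. Then $A=H+\frac12I$ and $\tilde A=H^T+\frac12I$.

Let $\xi=e^{2\pi\mathrm i/3}$ and $\chi_k=(1,\xi^k,\xi^{2k})^T$, with indices modulo $3$. These are eigenvectors of $A$, with eigenvalues
$$\mu_0=\tfrac32,\qquad\mu_1=\tfrac{\sqrt3}2\mathrm i,\qquad\mu_2=-\mu_1.$$
They are eigenvectors of $\tilde A$ with the conjugate eigenvalues. For $t=4\pi/\sqrt3$, we therefore have $\tilde M(t)=M(t)$.

Extending bilinear maps to $\mathbb C^3$,
$$(J_tq)(\chi_k,\chi_l)=\chi_{k+l}\int_0^te^{\tau(\mu_{k+l}-\mu_k-\mu_l)}\,d\tau.$$
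Unless $k=l\ne0$, the exponent is real and is the same in both models. If $k=l\ne0$, the exponent is $\pm3\mu_1\tau$, and the integral vanishes in both. Thus $\tilde J_tq=J_tq$, and (5) gives $\tilde C_t=C_t$. Since $C_{nt}=\sum_{r=0}^{n-1}T_t^rC_t$, the data agree at every multiple of $t$.

(3) Take $b=d=0$ and $A=H-I$. Given $t\ge2\pi/\sqrt3$, put $\alpha=2\pi/(\sqrt3\,t)\in(0,1]$, and take $\tilde b=\tilde d=0$ and
$$\tilde A=(1-\alpha)H+\alpha H^T-I.$$
On each $\chi_k$, the eigenvalues of $tA$ and $t\tilde A$ differ by $0$ or $\pm2\pi\mathrm i$. So the mean matrices agree at all multiples of $t$. When $b=0$, the covariance (1) is a function of the mean, so the covariances agree as well. ∎

## Appendix F. Proof of Corollary 5

Fix a starting type and a time, and suppress them from the notation. Let $Z$ be the vector of cell numbers in a culture started from $N$ cells, and put
$$X=\sqrt N(\Delta-p),\qquad Y=\sqrt N(Z/N-m).$$
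The map from nonnegative vectors to their fractions is Lipschitz near $m$ and bounded everywhere. Hence $\|X\|\le c\|Y\|$, with $c$ independent of $N$.

The vector $Y$ is a normalized sum of $N$ independent, identically distributed centered vectors. These have finite fourth moments, because each clone is dominated by a Yule process. Thus $\sup_N\mathbb E\|X\|^4<\infty$. Together with (3), this gives $\mathbb EX\to0$ and $\operatorname{Cov}(X)\to S$.

By the same fourth moment bound, the averages of the entries of $X$ and $X^TX$ over $R$ replicates have variance $O(1/R)$, uniformly in $N$. It follows that $\hat p\to p$ and $\hat S\to S$ in probability.

The minimizer fits these statistics at least as well as $\theta$ does. Hence the data predicted by $\hat\theta$ converge in probability to those predicted by $\theta$. The map from parameters to data is continuous, the parameter set is compact, and only $\theta$ produces the limiting data. Therefore $\hat\theta\to\theta$ in probability. ∎

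## References

[1] E. B. Gunnarsson, J. Foo and K. Leder. Statistical inference of the rates of cell proliferation and phenotypic switching in cancer. *J. Theor. Biol.* 568 (2023), 111497. arXiv:2306.08096.

[2] P. B. Gupta et al. Stochastic state transitions give rise to phenotypic equilibrium in populations of cancer cells. *Cell* 146 (2011), 633–644.

[3] A. Y. Yakovlev and N. M. Yanev. Relative frequencies in multitype branching processes. *Ann. Appl. Probab.* 19 (2009), 1–14.

[4] A. P. Browning, D. J. Warne, K. Burrage, R. E. Baker and M. J. Simpson. Identifiability analysis for stochastic differential equation models in systems biology. *J. R. Soc. Interface* 17 (2020), 20200652.

[5] Y. Wang, S. Chen, J. Hu and D. Zhou. Determining cell population size from cell fraction in cell plasticity models. arXiv:2405.04557.

[6] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12 (2002), 553–583.

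[7] M. Petrica and I. Popescu. Generic local identifiability for ODE inverse problems from discrete observations. arXiv:2408.14616.

[8] J. M. O. Speakman. Two Markov chains with a common skeleton. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 7 (1967), 224.

[9] J. R. Cuthbert. On uniqueness of the logarithm for Markov semi-groups. *J. London Math. Soc. (2)* 4 (1972), 623–630.

[10] E. B. Davies. Embeddable Markov matrices. *Electron. J. Probab.* 15 (2010), 1474–1486.

[11] V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.

[12] N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.
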